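# An exact criterion for the dissipation rates that turn a UGS Lyapunov-Krasovskii functional into an ISS certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mironchenko, Wirth, Chaillet and Brivadis proved that a time-delay system is input-to-state stable (ISS) if a single Lyapunov-Krasovskii functional (LKF) certifies uniform global stability (UGS) and dissipates in terms of $|x(t)|$. We determine which continuous, $\mathcal K_\infty$-bounded functionals $h$ of the history can replace $|x(t)|$ in this theorem. They are exactly those that work for input-free systems and pass one further test, which involves neither the vector field nor the LKF. Whenever the test fails, we construct a counterexample with the same dimension and delay, whose LKF never increases. The norm of a linear functional of the history works if and only if its kernel is left invertible in the measure algebra. The $L^p$ norms of the history, $p<\infty$, fail, and so do some perturbations of $x(t)$ with arbitrarily small frequency response, although both work without inputs. For kernels of relative degree $k$, ISS is recovered if the vector field grows as $o(r^{1+1/k})$, and a planar example shows that this order is sharp.

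**Keywords:** input-to-state stability, time-delay systems, Lyapunov-Krasovskii functionals, Wiener-Pitt phenomenon.

## 1. Introduction

Input-to-state stability (ISS) [16] bounds the state of a system by a decaying function of its initial value plus a gain of the input. For time-delay systems, it is usually verified with a Lyapunov-Krasovskii functional (LKF) [14, 10, 4]. How hard it is to find one depends largely on the quantity in terms of which it must dissipate.

Without inputs, Krasovskii's theorem [11] only asks for dissipation in terms of the current value $|x(t)|$. The conjecture that such pointwise dissipation also gives ISS [6] has recently been met with counterexamples [7, 1]. On the positive side, Mironchenko, Wirth, Chaillet and Brivadis [13] showed that it does give ISS when the functional is a UGS LKF, that is, when it cannot increase while it dominates the input.

We ask how far the dissipation requirement in their theorem can be weakened. Other rates arise naturally. Integrals of the history are classical in the input-free theory [2], and completing squares produces terms such as $|x(t)-ax(t-\theta)|^2$, as in the example of [13]. Since a UGS LKF already keeps solutions bounded, one might expect every rate that works without inputs to work with inputs as well.

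This turns out to be false, and we identify the only obstruction. A rate that works without inputs also gives ISS if and only if a curve along which it stays below a given bound cannot be arbitrarily large on every delay interval. The main work lies in necessity, where a family of such curves has to be turned into solutions of one system with one nonincreasing LKF. For linear rates, the criterion becomes invertibility in the algebra of finite measures. This reduces to a frequency-domain test for discrete delays and integrable kernels, but not for general kernels.

Section 2 states the main results, and Section 3 compares them with earlier work and gives examples. Section 4 develops an invariance argument, which is used in the proofs in Section 5. Section 6 finds the sharp growth restriction under which a class of distributed-delay rates gives ISS.

*Notation.* The Euclidean norm is $|\cdot|$, and $\mathcal K_\infty$, $\mathcal{KL}$ are the usual comparison classes. $\mathcal P$ denotes the continuous positive definite functions on $\mathbb R_+$. We write $a_+:=\max\{a,0\}$ and $\operatorname{sat}(a):=\min\{a_+,1\}$. For fixed $\theta>0$ and $n\ge1$, the space $\mathcal X^n:=C([-\theta,0],\mathbb R^n)$ carries the maximum norm $\|\cdot\|$, and $x_t(s):=x(t+s)$. The set of bounded, globally Lipschitz curves $x:\mathbb R\to\mathbb R^n$ is denoted by $\mathcal B$.

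$\mathcal M$ is the commutative Banach algebra of finite complex Borel measures on $\mathbb R$ under convolution, with unit $\delta_0$ and the total variation norm. For a matrix $\eta$ over $\mathcal M$, $\|\eta\|$ is the sum of the norms of its entries and $\hat\eta(\omega):=\int e^{-i\omega\tau}\eta(d\tau)$.

## 2. Preliminaries and main results

### 2.1. Time-delay systems

We study
$$\dot x(t)=f(x_t,u(t)), \tag{1}$$
with inputs $u\in L^\infty(\mathbb R_+,\mathbb R^m)$ of norm $\|u\|$, under the standing hypotheses of [13].

**Assumption 1.** The map $f:\mathcal X^n\times\mathbb R^m\to\mathbb R^n$ is continuous, is Lipschitz in its first argument on bounded subsets of $\mathcal X^n\times\mathbb R^m$, and satisfies $f(0,0)=0$.

Maximal solutions then exist and are unique, and
$$F(r,s):=\sup\{|f(\phi,v)|:\|\phi\|\le r,\ |v|\le s\}$$
is finite for all $r,s\ge0$.

### 2.2. Definitions

An *LKF candidate* is a continuous $V:\mathcal X^n\to\mathbb R_+$ such that, for some $\psi_1,\psi_2\in\mathcal K_\infty$,
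$$\psi_1(|\phi(0)|)\le V(\phi)\le\psi_2(\|\phi\|). \tag{2}$$
It is *coercive* if the lower bound holds with $\|\phi\|$ in place of $|\phi(0)|$. We write $\dot V_u(\phi)$ for the upper right Dini derivative of $t\mapsto V(x_t)$ at $0$, along the solution with $x_0=\phi$ and input $u$. The candidate is a *UGS LKF* if, for some $\chi\in\mathcal K_\infty$ and all $\phi,u$,
$$V(\phi)\ge\chi(\|u\|)\quad\Rightarrow\quad\dot V_u(\phi)\le0. \tag{3}$$

Following [13], system (1) is *$V$-ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that all solutions satisfy
$$V(x_t)\le\beta(V(x_0),t)+\gamma(\|u\|),\qquad t\ge0.$$
ISS is the case $V=\|\cdot\|$.

The system is *$V$-ULIM* if there is $\gamma\in\mathcal K_\infty\cup\{0\}$ with the following property. For all $\varepsilon,r>0$ there is $\tau$ such that every solution with $V(x_0)\le r$ and $\|u\|\le r$ satisfies $V(x_t)\le\varepsilon+\gamma(\|u\|)$ for some $t\in[0,\tau]$.

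**Proposition 2.1 (Superposition; [13, Propositions 2.6 and 2.17, Theorem 4.2]).** *Let Assumption 1 hold and let $V$ be a UGS LKF. Then all solutions exist on $\mathbb R_+$. If (1) is also $V$-ULIM, then it is $V$-ISS. Moreover, $V$-ISS implies ISS.*

**Definition 2.2 (Rate, $h$-LKF).** A *rate* is a continuous $h:\mathcal X^n\to\mathbb R_+$ such that $h(\phi)\le\xi(\|\phi\|)$ for some $\xi\in\mathcal K_\infty$. An LKF candidate is an *$h$-LKF* for (1) if there are $\chi\in\mathcal K_\infty$ and $\alpha\in\mathcal P$ such that, for all $\phi,u$, both (3) and
$$h(\phi)\ge\chi(\|u\|)\quad\Rightarrow\quad\dot V_u(\phi)\le-\alpha(h(\phi)) \tag{4}$$
hold.

The dissipative form $\dot V_u\le-\alpha_0(h)+\chi_0(\|u\|)$, with $\alpha_0,\chi_0\in\mathcal K_\infty$, implies (4) with $\alpha=\alpha_0/2$ and $\chi=\alpha_0^{-1}\circ2\chi_0$.

**Definition 2.3 (Admissible rate).** A rate $h$ is *admissible* if every system (1) that satisfies Assumption 1 and has an $h$-LKF $V$ is $V$-ISS. It is *0-admissible* if this holds for all such systems in which $f$ does not depend on the input.

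In these terms, the main result of [13] says that $h(\phi)=|\phi(0)|$ is admissible.

### 2.3. Main results

For a rate $h$ and $s\ge0$, let
$$B_h(s):=\sup\Big\{\inf_{t\in\mathbb R}\|x_t\|\ :\ x\in\mathcal B,\ \ \sup_{t\in\mathbb R}h(x_t)\le s\Big\}\in[0,\infty].$$

**Theorem 2.4 (Characterization of admissible rates).** *Let $h$ be a rate.*

1. *$h$ is admissible if and only if it is 0-admissible and $B_h(s)<\infty$ for all $s\ge0$.*
2. *If $B_h(0)=0$, then $h$ is 0-admissible.*
3. *If $h(c\phi)=c\,h(\phi)$ for all $c>0$ and all $\phi$, then $h$ is admissible if and only if there is $C>0$ such that*
$$\inf_{t}\|x_t\|\le C\sup_th(x_t)\qquad\forall x\in\mathcal B. \tag{5}$$

Necessity follows from a counterexample that satisfies much more than Definition 2.2 asks.

**Theorem 2.5 (Counterexample).** *Let $h$ be a rate with $B_h(s_0)=\infty$ for some $s_0$. Then there are a vector field $f:\mathcal X^n\times\mathbb R\to\mathbb R^n$ with $f(0,\cdot)=0$ and a coercive LKF candidate $V$, both Lipschitz on bounded sets, with the following properties.*

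1. *For some $\alpha\in\mathcal K_\infty$ and $c>0$, and for all $\phi,u$,*
$$\dot V_u(\phi)\le0,\qquad\dot V_0(\phi)\le-V(\phi),\qquad\dot V_u(\phi)\le-\alpha(h(\phi))+c\|u\|.$$
2. *For $u\equiv1$, the system has periodic solutions of arbitrarily large amplitude. In particular, it is not ISS.*

A *linear rate* has the form
$$h(\phi)=|H\phi|,\qquad H\phi:=\int_{[0,\theta]}\eta(d\tau)\,\phi(-\tau), \tag{6}$$
where $\eta$ is a $p\times n$ matrix of finite real measures on $[0,\theta]$. Thus $Hx_t=(\eta*x)(t)$.

**Theorem 2.6 (Linear rates).** *Let $h$ be given by (6).*

1. *$h$ is admissible if and only if $\eta$ is left invertible, meaning that $\nu*\eta=\delta_0I_n$ for some $\nu\in\mathcal M^{n\times p}$.*
2. *If $\eta$ has no singular continuous part, this is equivalent to*
$$\inf\{|\hat\eta(\omega)v|:\ \omega\in\mathbb R,\ v\in\mathbb C^n,\ |v|=1\}>0. \tag{7}$$
3. *If $\hat\eta(\omega)$ is injective for every $\omega\in\mathbb R$, then $h$ is 0-admissible.*

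The three theorems are proved in Section 5.

## 3. Discussion

### 3.1. Relations to existing results

The closest result is [13, Theorem 2.18], which itself extends [9]. It is recovered from Theorem 2.4, since (5) holds for $h(\phi)=|\phi(0)|$ with $C=1$. Our sufficiency proof keeps the superposition step of [13]. It replaces their explicit estimate of the dissipation by a compactness argument modeled on the LaSalle-Hale invariance principle [8, Chapter 5]. In exchange, it gives no explicit convergence time.

The example of De Iuliis and Pepe [7] keeps the pointwise rate and violates (3). So does the uniformly globally stable example of [1], as described in [13]. Theorem 2.5 concerns the other hypothesis: it keeps (3), even with zero gain, and varies the rate. As in [7], the functional is a maximum of several branches, one of which here is the standard exponentially weighted maximum norm.

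Several specific rates are compared in [3] for integral ISS. Growth conditions are used in [6, 5, 12] to obtain ISS from the pointwise rate without (3). We know of no earlier necessary and sufficient condition on the rate for ISS.

That a measure can be non-invertible although its Fourier transform is bounded away from zero is the Wiener-Pitt phenomenon [17]. The argument through mutually singular convolution powers used below is classical and is associated with Šreider and Williamson; see [15, Chapter 5]. What is new here is its consequence for ISS.

### 3.2. Examples

**Proposition 3.1.** *Let $n=1$.*

1. *The rate $|\phi(0)-a\phi(-\theta)|$ is admissible if and only if $|a|\ne1$.*
2. *For $1\le p<\infty$, the rate $\big(\int_{-\theta}^0|\phi(s)|^pds\big)^{1/p}$ is 0-admissible but not admissible.*
3. *The same holds for $|2\phi(0)+\phi(-\tau_1)+\phi(-\tau_2)|$ if $\tau_1,\tau_2\in(0,\theta]$ have an irrational ratio.*
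4. *For a finite real measure $\rho$ on $[0,\theta]$, let*
$$h_\rho(\phi):=\Big|\phi(0)+\int\phi(-\tau)\rho(d\tau)\Big|.$$
*This rate is admissible if $\|\rho\|<1$. For every $\varepsilon\in(0,1)$, there is $\rho$ with $\|\rho\|=1$ and $\sup_{\omega\in\mathbb R}|\hat\rho(\omega)|\le\varepsilon$ such that $h_\rho$ is 0-admissible but not admissible.*

For the last rate, Plancherel's theorem shows that the $L^2(\mathbb R)$ norms of $t\mapsto h_\rho(x_t)$ and $t\mapsto|x(t)|$ agree up to a factor $1\pm\varepsilon$. The theorem of [13] nevertheless holds for one and fails for the other.

**Proof.** *Item 1.* We have $\inf_\omega|1-ae^{-i\omega\theta}|=\big|1-|a|\big|$, so Theorem 2.6 applies.

*Item 2.* Clearly $B_h(0)=0$. A $\theta$-periodic train of triangular pulses of height $1$ and width $w$ has $\|x_t\|=1$ and $h(x_t)\le w^{1/p}$. Hence (5) fails.

*Item 3.* A real zero of $2+e^{-i\omega\tau_1}+e^{-i\omega\tau_2}$ would make both $\omega\tau_1$ and $\omega\tau_2$ odd multiples of $\pi$, which is impossible. By Kronecker's theorem, the infimum of the modulus is zero. Apply Theorem 2.6.

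*Item 4.* If $\|\rho\|<1$, a Neumann series inverts $\delta_0+\rho$.

For the second claim, fix an odd $N$ with $8^{-N}\le\varepsilon$ and set $c:=\theta/(16N)$. Let $\mu$ be the law of $c\sum_{l\ge1}\pm1/l!$, with independent fair signs. It is symmetric and supported in $[-2c,2c]$. Powers below are convolution powers.

The measure $\mu^j$ is the law of $X=c\sum_lY_l/l!$, where the $Y_l$ are independent sums of $j$ signs. The number $l!X/c-Y_{l+1}/(l+1)$ lies within $2j/((l+1)(l+2))$ of an integer. Moreover, $|Y_l|=j$ infinitely often, almost surely. Hence $\mu^j$ is carried by
$$E_j:=\Big\{t\in\mathbb R:\ \limsup_{l\to\infty}\,(l+1)\operatorname{dist}(l!\,t/c,\mathbb Z)=j\Big\},\qquad j\ge0.$$
These Borel sets are disjoint and invariant under translation by $\theta/2=8Nc$.

Let $\lambda:=(\delta_0+\delta_{\theta/2})*(\delta_0-\mu^2)$. In the expansion
$$\lambda^k=\sum_{j=0}^k(-1)^j\binom kj(\delta_0+\delta_{\theta/2})^k*\mu^{2j},$$
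the terms are mutually singular, so $\|\lambda^k\|=4^k$. By the spectral radius formula, some character $\mathfrak m$ of $\mathcal M$ satisfies $|\mathfrak m(\lambda)|=4$. Characters have norm one, which forces $\mathfrak m(\delta_{\theta/2})=1$ and $\mathfrak m(\mu^2)=-1$.

Now define
$$\rho:=\delta_{\theta/2}*\big(\tfrac12(\mu^2-\mu^4)\big)^N.$$
It is supported in $[0,\theta]$ and satisfies $\|\rho\|\le1$ and $\mathfrak m(\rho)=-1$. Thus $\|\rho\|=1$ and $\delta_0+\rho$ is not invertible. Since $\hat\mu^2\in[0,1]$, we also have $|\hat\rho|\le8^{-N}$. Theorem 2.6 gives the claim. $\square$

## 4. An invariance principle for $V$-ISS

In this section, Assumption 1 holds and $V$ is an $h$-LKF with associated functions $\chi$ and $\alpha$.

**Definition 4.1 (Stalled curve).** Given $s,c>0$, a curve $x\in\mathcal B$ is *$s$-stalled at level $c$* if its Lipschitz constant is at most $F(1+\sup|x|,s)$ and
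$$V(x_t)=c,\qquad h(x_t)\le\chi(s)\qquad\forall t\in\mathbb R.$$

**Lemma 4.2 (Limits of slow solutions).** *Let $s,r>0$ and $a>\chi(s)$. Suppose that for each $j\ge1$ there is a solution $x^j$, with input $\|u_j\|\le s$, such that $V(x^j_0)\le r$ and $V(x^j_t)>a$ on $[0,j^2]$. Then there is an $s$-stalled curve $x$ at a level $c\ge a$. If $\|u_j\|\to0$, it can be chosen so that $\dot x(t)=f(x_t,0)$ and $h(x_t)=0$ on $\mathbb R$.*

**Proof.** Let $w(y):=\min\{\alpha(y),(y-\chi(s))_+\}$. By (3) and (4), the Dini derivative of $V(x^j_t)$ is at most $-w(h(x^j_t))$ everywhere on $[0,j^2]$. Both functions of $t$ are continuous, so this inequality can be integrated. In particular, $V(x_t^j)$ is nonincreasing there and takes values in $[a,r]$.

Divide $[0,j^2]$ into $j$ intervals of length $j$. On one of them, $V(x^j_t)$ drops by at most $r/j$. Shift time so that this interval is $[-j/2,j/2]$. Then
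$$\int_{-j/2}^{j/2}w(h(x^j_t))\,dt\le r/j. \tag{8}$$
On this interval $|x^j|\le\psi_1^{-1}(r)$. Hence $|\dot x^j|\le F(\psi_1^{-1}(r),s)$ almost everywhere on $[\theta-j/2,j/2]$.

By the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to some $x\in\mathcal B$. Continuity of $V$ gives $V(x_t)\equiv c\ge a$, and (8) gives $h(x_t)\le\chi(s)$. On each compact interval we eventually have $\|x^j_t\|\le1+\sup|x|$, which yields the required Lipschitz constant.

Suppose that $\|u_j\|\to0$. For each $s'\in(0,s]$, inequality (8) then holds for large $j$ with $s'$ in place of $s$ in the definition of $w$. Thus $h(x_t)\equiv0$. Dominated convergence in the integral form of (1) gives $\dot x(t)=f(x_t,0)$. $\square$

**Proposition 4.3 (No stalling $\Rightarrow$ $V$-ISS).** *System (1) is $V$-ISS if both of the following conditions hold.*

- *(a) For each $s>0$, the levels of the $s$-stalled curves are bounded.*
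- *(b) No $x\in\mathcal B$ solves $\dot x(t)=f(x_t,0)$ with $h(x_t)\equiv0$ and $V(x_t)$ equal to a positive constant.*

*If $f$ does not depend on the input, then (b) alone suffices.*

**Proof.** By Proposition 2.1, it is enough to prove $V$-ULIM. Condition (b) and Lemma 4.2 give the following fact.

$(*)$ For all $\varepsilon,r,s>0$ with $\chi(s)<\varepsilon$, there is $j$ such that every solution with $V(x_0)\le r$ and $\|u\|\le s/j$ reaches $\{V\le\varepsilon\}$ within time $j^2$.

For input-free $f$, this is $V$-ULIM with zero gain.

In general, call a number $a>\chi(s)$ *$s$-reachable* if, for each $r$, all solutions with $V(x_0)\le r$ and $\|u\|\le s$ reach $\{V\le a\}$ within a common time. Let $g(s)$ be the infimum of the $s$-reachable numbers. It is finite by (a) and Lemma 4.2, and it is nondecreasing in $s$. Every number larger than $g(s)$ is $s$-reachable.

Given $\varepsilon>0$, apply $(*)$ with $r=g(1)+1$ and some $s\le1$ such that $\chi(s)<\varepsilon$. Solutions with $\|u\|\le s/j$ first reach $\{V\le g(1)+1\}$ and then $\{V\le\varepsilon\}$, so $g(s/j)\le\varepsilon$. Hence $g(0^+)=0$, and there is $\gamma\in\mathcal K_\infty$ with $\gamma(s)\ge g(2s)$ for $s>0$.

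Finally, fix $\varepsilon,r>0$, put $s_i:=2^{-i}r$, and choose $N$ with $g(s_N)<\varepsilon$. Consider solutions with $V(x_0)\le r$. Those with $\|u\|\le s_N$ reach $\{V\le\varepsilon\}$ within a common time. For each $0\le i<N$, those with $s_{i+1}<\|u\|\le s_i$ reach
$$V\le\varepsilon+g(s_i)\le\varepsilon+\gamma(\|u\|)$$
within a common time. The largest of these $N+1$ times gives $V$-ULIM. $\square$

## 5. Proofs of the main results

### 5.1. Proof of Theorem 2.5

We first reduce to periodic curves. Put $s_1:=s_0+1$.

**Lemma 5.1 (Periodic test curves).** *For every $r>0$, there is a periodic trigonometric polynomial $p:\mathbb R\to\mathbb R^n$ with $\|p_t\|\ge r$ and $h(p_t)<s_1$ for all $t$.*

**Proof.** Choose $x\in\mathcal B$ with $\|x_t\|\ge r+1$ and $h(x_t)\le s_0$ for all $t$. The closure $K$ of $\{x_t:t\in\mathbb R\}$ is compact. Hence $h<s_1$ on its $\delta$-neighborhood for some $\delta\in(0,1)$. By compactness, there are also $t_1,t_2$ with $T:=t_2-t_1\ge\theta$ and $\|x_{t_1}-x_{t_2}\|<\delta/3$.

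Let $y$ be the continuous $T$-periodic curve given on $[t_1,t_2]$ by
$$y(t)=x(t)+\frac{t-t_1}{T}\big(x(t_1)-x(t_2)\big).$$
Then $|y-x|<2\delta/3$ on $[t_1-\theta,t_2]$. Any $T$-periodic trigonometric polynomial uniformly within $\delta/3$ of $y$ has the required properties. $\square$

Call a functional $\Phi$ on $\mathcal X^n$ *regular* if there is a functional $\dot\Phi$ such that both are Lipschitz on bounded sets and $\frac d{dt}\Phi(x_t)=\dot\Phi(x_t)$ along every continuous curve $x$. A smooth function of finitely many regular functionals is regular.

**Lemma 5.2 (Reproducing functional).** *For each trigonometric polynomial $p:\mathbb R\to\mathbb R^n$, there is a regular $G:\mathcal X^n\to\mathbb R^n$ with $G(p_t)=p(t)$ for all $t$.*

**Proof.** Distinct exponentials are linearly independent on $(-\theta,0)$. Hence some $g\in C_c^\infty((-\theta,0),\mathbb C)$ satisfies $\int g(s)e^{i\omega s}ds=1$ for all frequencies $\omega$ of $p$. The set of frequencies is symmetric, so we may replace $g$ by its real part. Take $G(\phi)=\int g\phi$, for which $\dot G(\phi)=-\int g'\phi$. $\square$

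We also use $W(\phi):=\max_{s\in[-\theta,0]}e^s|\phi(s)|$. Any continuous extension $x$ of $\phi$ satisfies $W(x_t)\le\max\{e^{-t}W(\phi),\max_{[0,t]}|x|\}$. Therefore
$$\phi\ne0,\ \ |\phi(0)|\le\tfrac12W(\phi)\quad\Rightarrow\quad W(x_t)\le e^{-t}W(\phi)\ \text{ for small }t\ge0. \tag{9}$$

The construction splits the current value as $x=\kappa+z$ and conserves a weighted length $M|z|$ along a sequence of periodic orbits. The offset $\kappa$ keeps $z$ away from zero on these orbits. It is switched on only by a small, fast ripple that we add to them. When $z$ is small, $x$ follows the slower signal $\kappa$ and creates no new ripple, so the offset dies out.

Fix a unit vector $\mathbf e\in\mathbb R^n$. Fix also a smooth $b:\mathbb R\to[0,1]$ with $b=0$ on $(-\infty,1/2]$ and $b=1$ on $[1,\infty)$.

**Step 1: the orbits.** Start with $r_1:=1$. Given $r_k$, take $p$ from Lemma 5.1 with $\|p_t\|\ge r_k+3$, and make the following choices in order.

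- Set $R_k:=1+\max|p|$ and $r_{k+1}:=R_k$. Then $r_k\to\infty$.
- Choose $\varepsilon_k\in(0,1/6]$ such that $h<s_1$ within distance $6\varepsilon_k$ of $\{p_t:t\in\mathbb R\}$.
- By uniform continuity, choose $\ell\in(0,\theta]$ such that every closed interval of length $\theta$ contains an interval of length $\ell$ on which $|p|\ge r_k+2$.
- Set $\sigma_k:=e^{-\theta}\ell/3<1$ and $\Lambda_k:=4\sup|b'|\sum_{j\le k}R_j/\sigma_j$.
- Choose $d_k>0$ such that a period of $p$ is an integer multiple of $2d_k$ and
$$d_k\le\sigma_k/8,\qquad\Lambda_kd_k\le\varepsilon_k,\qquad d_k\max|\dot p|\le\varepsilon_k.$$

Define
$$p^k(t):=p(t)+5\varepsilon_k\cos(\pi t/d_k)\,\mathbf e,\qquad\Gamma_k:=\{p^k_t:t\in\mathbb R\}.$$
The curve $p^k$ is periodic, and $r_k+2\le\|p^k_t\|\le R_k$. Moreover, $h<s_1$ within distance $\varepsilon_k$ of $\Gamma_k$.

The ripple is detected by
$$S_k(\phi):=\int_{-\theta}^{-d_k}e^s\operatorname{sat}(|\phi(s)|-r_k)\operatorname{sat}\Big(\frac{|\phi(s)-\phi(s+d_k)|}{\varepsilon_k}-3\Big)ds.$$
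Along a continuous curve, its derivative is the difference of the two boundary values of the integrand, minus $S_k$. Thus $S_k$ is regular, $0\le S_k\le1$ and $|\dot S_k|\le2$. Furthermore,
$$S_k(\phi)=0\ \text{ if }\|\phi\|\le r_k,\qquad S_k\ge\sigma_k\ \text{ on }\Gamma_k. \tag{10}$$

For the second claim, take $\phi=p^k_t$. Both saturations equal $1$ wherever $|p(t+s)|\ge r_k+2$ and $|\cos(\pi(t+s)/d_k)|\ge1/2$. This happens on a subset of $[-\theta,-d_k]$ of measure at least $\frac23(\ell-2d_k)\ge\ell/3$.

**Step 2: the offset.** Define
$$\kappa(\phi):=\sum_{k\ge1}2R_k\,b\big(S_k(\phi)/\sigma_k\big)\,\mathbf e,\qquad z(\phi):=\phi(0)-\kappa(\phi).$$
By (10), only finitely many terms are nonzero on any bounded set, so $\kappa$ is regular. On $\Gamma_k$, the $k$-th term equals $2R_k\mathbf e$ and all later terms vanish. With $K_k:=2\sum_{j\le k}R_j$, we get
$$R_k\le|z|\le2K_k\quad\text{on }\Gamma_k. \tag{11}$$

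The next functional also accounts for ripple that may be detected during the next $d_k$ units of time:
$$T_k(\phi):=S_k(\phi)+\int_{-d_k}^0e^s\operatorname{sat}(|\phi(s)|-r_k)\operatorname{sat}\Big(\frac{|\phi(s)-\kappa(\phi)|+\Lambda_k(s+d_k)}{\varepsilon_k}-2\Big)ds.$$
Choose constants with $C_k\ge4K_k$ and $C_{k+1}>4C_k/\sigma_k$, and set
$$U_k:=C_k\,(4T_k/\sigma_k-1)_+.$$
Since $S_k\le T_k\le\min\{1,S_k+\sigma_k/8\}$, we have
$$U_k\le\frac{4C_k}{\sigma_k},\qquad S_k\ge\frac{\sigma_k}2\Rightarrow U_k\ge C_k,\qquad U_k>0\Rightarrow S_k\ge\frac{\sigma_k}8. \tag{12}$$

**Step 3: the weight.** Let $G_k$ reproduce $p^k$ as in Lemma 5.2. Then $Z_k:=G_k-\kappa$ is regular and equals $z$ on $\Gamma_k$. Choose a smooth $\Psi_k:\mathbb R^n\to(0,4K_k]$ with $\Psi_k(y)=|y|$ for $R_k\le|y|\le2K_k$. Choose also an increasing sequence $m_k>4C_k/(\sigma_k\varepsilon_k)$, and note that $m_k\ge4$.

Put $\beta_k:=b(8S_k/\sigma_k)$. Starting from $M_0:=4$ and $A_0:=0$, define
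$$M_k:=(1-\beta_k)M_{k-1}+\beta_k\frac{4K_km_k}{\Psi_k(Z_k)},$$
$$A_k:=(1-\beta_k)A_{k-1}+\beta_k\frac{\dot Z_kZ_k^\top-Z_k\dot Z_k^\top}{\Psi_k(Z_k)^2}.$$
On each bounded set, these sequences are eventually constant in $k$. Their limits are a regular functional $M$ and a skew-symmetric matrix functional $A$ that is Lipschitz on bounded sets. The $k$-th step forms a convex combination of $M_{k-1}$ with a value that is at least $m_k$. Hence
$$M\ge4,\qquad S_k\ge\sigma_k/8\ \Rightarrow\ M\ge m_k. \tag{13}$$

**Step 4: the system and its periodic solutions.** Let
$$P(\phi):=\sup_k\big(1-\operatorname{dist}(\phi,\Gamma_k)/\varepsilon_k\big)_+,\qquad q(\phi,v):=1-P(\phi)\operatorname{sat}(|v|)\in[0,1].$$
Define
$$f(\phi,v):=\dot\kappa(\phi)+A(\phi)z(\phi)-\Big(\frac{\dot M(\phi)}{M(\phi)}+q(\phi,v)\Big)z(\phi),$$
$$V:=\max\Big\{M|z|,\ W,\ \sup_kU_k\Big\}.$$
Both $U_k$ and the $k$-th term of $P$ vanish for $\|\phi\|\le r_k$. Hence $f$ and $V$ are Lipschitz on bounded sets. Also $f(0,\cdot)=0$, $V(0)=0$ and $V(\phi)\ge e^{-\theta}\|\phi\|$. Thus $V$ is a coercive LKF candidate.

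Write $\zeta(t):=z(p^k_t)$. On $\Gamma_k$ we have $\beta_k=1$ and $\beta_j=0$ for $j>k$. By (11), along $p^k$,
$$M=\frac{4K_km_k}{|\zeta|},\qquad\frac{\dot M}M=-\frac{\zeta^\top\dot\zeta}{|\zeta|^2},\qquad A\zeta=\dot\zeta-\frac{\zeta^\top\dot\zeta}{|\zeta|^2}\zeta.$$
Since $q(p^k_t,1)=0$, this gives $f(p^k_t,1)=\dot\kappa(p^k_t)+\dot\zeta(t)=\dot p^k(t)$. Every $p^k$ is therefore a solution for $u\equiv1$. An ISS estimate would bound all these periodic solutions by $\gamma(1)$, whereas $\|p_t^k\|\ge r_k\to\infty$. This proves item 2.

**Step 5: dissipation.** We claim that, for all $\phi$ and $u$,
$$\dot V_u(\phi)\le-q(\phi,\|u\|)\,V(\phi). \tag{14}$$
If $\phi=0$, the solution is zero. Otherwise $V(\phi)>0$, and it suffices to bound the Dini derivative of each of the finitely many branches that attain the maximum at $\phi$.

*Case $V(\phi)=M(\phi)|z(\phi)|$.* The function $y(t):=M(x_t)z(x_t)$ satisfies $\dot y=Ay-qy$ almost everywhere. As $A$ is skew-symmetric,
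$$|y(t)|\le|y(0)|\exp\Big(-\int_0^tq(x_\tau,\|u\|)\,d\tau\Big).$$
The integrand is continuous, so the required bound follows.

*Case $V(\phi)=W(\phi)$.* By (13), $|z(\phi)|\le V(\phi)/4$. If $\kappa(\phi)\ne0$, let $j$ be the largest index with $S_j(\phi)>\sigma_j/2$. By (12),
$$|\kappa(\phi)|\le K_j\le C_j/4\le U_j(\phi)/4\le V(\phi)/4.$$
In either case $|\phi(0)|\le W(\phi)/2$. By (9), this branch has Dini derivative at most $-V(\phi)$.

*Case $V(\phi)=U_k(\phi)$.* We drop the index $k$ from $d,\varepsilon,\Lambda,r$. For $j>k$ we have $U_j(\phi)\le4C_k/\sigma_k<C_j$, so $S_j(\phi)<\sigma_j/2$. By (12) and (13), we also have $|z(\phi)|\le V(\phi)/m_k<\varepsilon$. These strict inequalities persist for a short time, and only finitely many $S_j$ are nonzero near $\phi$. Hence, on some interval $[0,t_0]$ with $0<t_0\le d$,
$$|z(x_t)|\le\varepsilon,\qquad\Big|\frac d{dt}\kappa(x_t)\Big|\le\Lambda. \tag{15}$$

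For $t\in[0,t_0]$, write
$$e^tT_k(x_t)=\int_{t-\theta}^te^\tau\operatorname{sat}(|x(\tau)|-r)\operatorname{sat}\Big(\frac{g(\tau,t)}\varepsilon-3\Big)d\tau,$$
where
$$g(\tau,t):=\begin{cases}|x(\tau)-x(\tau+d)|,&\tau\le t-d,\\|x(\tau)-\kappa(x_t)|+\Lambda(\tau-t+d)+\varepsilon,&\tau>t-d.\end{cases}$$
Using (15), we consider four ranges of $\tau$.

- If $\tau\le-d$, then $g(\tau,t)=g(\tau,0)$.
- If $-d<\tau\le t-d$, then $|x(\tau+d)-\kappa(\phi)|\le\varepsilon+\Lambda(\tau+d)$, so $g(\tau,t)\le g(\tau,0)$.
- If $t-d<\tau\le0$, then $|\kappa(x_t)-\kappa(\phi)|\le\Lambda t$, so again $g(\tau,t)\le g(\tau,0)$.
- If $0<\tau\le t$, then $|x(\tau)-\kappa(x_t)|\le\varepsilon+\Lambda(t-\tau)$. Thus $g(\tau,t)\le2\varepsilon+\Lambda d\le3\varepsilon$, and the integrand vanishes.

It follows that $T_k(x_t)\le e^{-t}T_k(\phi)$, and hence $U_k(x_t)\le e^{-t}U_k(\phi)$. This completes the proof of (14).

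The first two inequalities of item 1 follow from $q\ge0$ and $q(\cdot,0)=1$. For the third, let $\alpha:=e^{-\theta}\xi^{-1}$ with $\xi$ from Definition 2.2, so that $\alpha(h)\le V$. Since $h<s_1$ wherever $P>0$, (14) gives
$$\dot V_u(\phi)\le-\alpha(h(\phi))+P(\phi)\|u\|\,\alpha(h(\phi))\le-\alpha(h(\phi))+\alpha(s_1)\|u\|.\qquad\square$$

### 5.2. Proof of Theorem 2.4

*Item 1.* An admissible rate is 0-admissible by definition, and $B_h$ is finite by Theorem 2.5.

Conversely, let $V$ be an $h$-LKF for (1). By (2), an $s$-stalled curve at level $c$ satisfies
$$c\le\psi_2\big(\inf_t\|x_t\|\big)\le\psi_2\big(B_h(\chi(s))\big).$$
This is condition (a) of Proposition 4.3. The functional $V$ is also an $h$-LKF for the input-free system with vector field $f(\cdot,0)$. By 0-admissibility, $V$ tends to zero along its solutions, which gives (b).

*Item 2.* A curve violating (b) has $h(x_t)\equiv0$ and, by (2), $\inf_t\|x_t\|>0$. This is excluded when $B_h(0)=0$, so the last statement of Proposition 4.3 applies.

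*Item 3.* By scaling, finiteness of $B_h$ is equivalent to (5). Moreover, (5) implies $B_h(0)=0$. Items 1 and 2 give the claim. $\square$

### 5.3. Proof of Theorem 2.6

*Item 1.* If $\nu*\eta=\delta_0I_n$, then $x=\nu*(\eta*x)$ for all $x\in\mathcal B$. Thus (5) holds with $C=\|\nu\|$.

Suppose now that $\eta$ has no left inverse. For each selection $E$ of $n$ rows of $\eta$, Cramer's rule gives
$$\operatorname{adj}(E\eta)*E\eta=\det(E\eta)I_n.$$
If these minors generated the unit ideal of $\mathcal M$, a combination of the identities would give a left inverse. Hence some character $\mathfrak m$ annihilates all of them. (If $p<n$, take any character.) Consequently, $\mathfrak m(\eta)v=0$ for a unit vector $v\in\mathbb C^n$, and we may assume $\operatorname{Re}v\ne0$.

Put $d:=\theta/2$ and $w:=\mathfrak m(\delta_{-d})$, so that $|w|=1$. Then
$$c_0:=\inf_{j\in\mathbb Z}\max\big\{|\operatorname{Re}(w^jv)|,\,|\operatorname{Re}(w^{j+1}v)|\big\}>0. \tag{16}$$
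This is clear if $w=\pm1$. Otherwise, $\operatorname{Re}y=\operatorname{Re}(wy)=0$ forces $y=0$, and compactness of the unit sphere gives (16).

We claim that for each $N\ge1$ there is $g\in C_c^\infty(\mathbb R,\mathbb C^n)$ such that
$$\sup|g|\le1,\qquad\sup|\eta*g|\le\frac1N,\qquad|g(jd)-w^jv|\le\frac1N\quad(|j|\le N). \tag{17}$$
Consider the map
$$Tg:=\big(\eta*g,(g(jd))_{|j|\le N}\big)\in C_0(\mathbb R,\mathbb C^p)\times(\mathbb C^n)^{2N+1}.$$
It suffices to show that $y^*:=(0,(w^jv)_j)$ lies in the closure of the convex, balanced set $\{Tg:g\in C_c^\infty,\ \sup|g|\le1\}$.

Every continuous linear functional on the target space has the form
$$L(y,(a_j)_j)=(\lambda*y)(0)+\sum_jc_ja_j,$$
with $\lambda\in\mathcal M^{1\times p}$ and row vectors $c_j$. Then $L(Tg)=(\mu*g)(0)$, where $\mu:=\lambda*\eta+\sum_jc_j\delta_{-jd}$. Since $\mathfrak m(\eta)v=0$,
$$|L(y^*)|=|\mathfrak m(\mu)v|\le\sum_{i=1}^n\|\mu_i\|\,|v_i|\le\sup_{\sup|g|\le1}|L(Tg)|.$$
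The last step uses test functions with $|g_i|\le|v_i|$. The Hahn-Banach theorem now proves the claim.

To obtain a curve on the whole line, let $\vartheta_l(t):=(1-|t/(Nd)-l|)_+$. These functions form a partition of unity. Set
$$x(t):=\operatorname{Re}\sum_{l\in\mathbb Z}\vartheta_l(t)\,w^{lN}g(t-lNd).$$
Then $x\in\mathcal B$, and (17) gives $|x(jd)-\operatorname{Re}(w^jv)|\le1/N$ for every $j\in\mathbb Z$. Each closed interval of length $\theta$ contains two consecutive points of $d\mathbb Z$. By (16),
$$\inf_t\|x_t\|\ge c_0-1/N.$$
On the other hand, $\sum_l|\vartheta_l(t-\tau)-\vartheta_l(t)|\le4/N$ for $\tau\in[0,\theta]$. As $\eta$ is real, (17) yields
$$\sup|\eta*x|\le(1+4\|\eta\|)/N.$$
Letting $N\to\infty$ shows that (5) fails.

*Item 2.* If $\nu$ is a left inverse, then $\hat\nu\hat\eta=I_n$ with $\hat\nu$ bounded, which gives (7).

For the converse, we use the following theorem of Wiener and Pitt [17]: *a measure in $\mathcal M$ with no singular continuous part is invertible in $\mathcal M$ if its Fourier transform is bounded away from zero on $\mathbb R$.*

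Let $\check\eta$ be the reflection of $\eta$, and put $Q:=\check\eta^\top*\eta$ and $D:=\det Q$. The measure $D$ has no singular continuous part. By (7), $\hat D=\det(\hat\eta^*\hat\eta)$ is bounded away from zero. Hence $D^{-1}*\operatorname{adj}(Q)*\check\eta^\top$ is a left inverse of $\eta$.

*Item 3.* Let $x\in\mathcal B$ satisfy $\eta*x=0$. Since $\eta$ has compact support, $\hat\eta$ is smooth and $\hat\eta\hat x=0$ in the sense of distributions. Multiplying by the smooth matrix $(\hat\eta^*\hat\eta)^{-1}\hat\eta^*$ gives $\hat x=0$. Thus $B_h(0)=0$, and Theorem 2.4 applies. $\square$

## 6. Extension to distributed-delay rates under a growth restriction

By the Riemann-Lebesgue lemma and Theorem 2.6, no linear rate with an integrable kernel is admissible. Such a rate can still give ISS if the vector field does not allow large solutions to oscillate too fast.

For an integer $k\ge1$, let $e_k$ be the integrable kernel with $\hat e_k(\omega)=(1+i\omega)^{-k}$. We say that $\eta$ in (6) has *relative degree $k$* if $\eta=e_k*\zeta$ for a left invertible matrix $\zeta$ over $\mathcal M$. For example, $H\phi=\int_{-\theta}^0e^s\phi(s)ds$ has relative degree one, with $\zeta=(\delta_0-e^{-\theta}\delta_\theta)I_n$. Replacing $\theta$ by $\theta/k$ in this kernel and taking its $k$-th convolution power gives relative degree $k$.

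**Theorem 6.1 (Sharp growth exponent).** *Let $h$ be a linear rate whose kernel $\eta$ has relative degree $k$.*

1. *Suppose that (1) satisfies Assumption 1 and has an $h$-LKF $V$. If $F(r,s)=o(r^{1+1/k})$ as $r\to\infty$ for each $s$, then (1) is $V$-ISS.*
2. *Let $n=2$ and $\eta=(e_k*\zeta_0)I_2$ with $\zeta_0$ scalar, and let $J$ be the rotation by $\pi/2$. The system*
$$\dot x(t)=|x(t)|^{1/k}Jx(t)-\operatorname{sat}\big(|Hx_t|-|u(t)|\big)\,x(t) \tag{18}$$
*satisfies Assumption 1 and $F(r,s)\le r+r^{1+1/k}$. It has an $h$-LKF but is not ISS.*

**Proof.** *Item 1.* Let $x\in\mathcal B$ have Lipschitz constant $L$, and put $y:=e_k*x$. If $\nu$ is a left inverse of $\zeta$, then $\sup|y|\le\|\nu\|\sup_t|Hx_t|$.

For $\delta\in(0,1]$, let $\varphi_\delta$ be a standard mollifier supported in $[-\delta,\delta]$. We have
$$|x-\varphi_\delta*x|\le L\delta,\qquad\varphi_\delta*x=\Big(\big(1+\tfrac d{dt}\big)^k\varphi_\delta\Big)*y.$$
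Hence, with $C>0$ independent of $x$ and $\delta$,
$$\sup|x|\le L\delta+C\delta^{-k}\sup_t|Hx_t|. \tag{19}$$

If $Hx_t\equiv0$, letting $\delta\to0$ gives $x=0$. This proves condition (b) of Proposition 4.3.

Now let $x$ be $s$-stalled with $R:=\sup|x|\ge2C\chi(s)$. Taking $\delta=(2C\chi(s)/R)^{1/k}$ in (19) yields
$$R^{1+1/k}\le2\,(2C\chi(s))^{1/k}F(R+1,s).$$
The growth assumption therefore bounds $R$ in terms of $s$. The level of $x$ is at most $\psi_2(R)$, so (a) holds as well.

*Item 2.* The regularity and the growth bound are immediate. Take $V(\phi):=\max\{2|\phi(0)|,W(\phi)\}$. Along solutions of (18),
$$\frac d{dt}|x|=-\operatorname{sat}(|Hx_t|-|u|)\,|x|\quad\text{almost everywhere}.$$
When the branch $W$ attains the maximum at $\phi\ne0$, (9) applies. Thus
$$\dot V_u(\phi)\le-\operatorname{sat}(|H\phi|-\|u\|)\,V(\phi)\le0.$$
Since $V(\phi)\ge e^{-\theta}|H\phi|/\|\eta\|$, condition (4) holds with $\chi(s)=2s$ and $\alpha(y)=e^{-\theta}y\operatorname{sat}(y/2)/\|\eta\|$.

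Identify $\mathbb R^2$ with $\mathbb C$. For $R>0$, let $x(t):=R\exp(i\omega t)$ with $\omega:=R^{1/k}$. Then
$$|Hx_t|\le R\,\omega^{-k}\|\zeta_0\|=\|\zeta_0\|.$$
Hence $x$ solves (18) with the constant input $u\equiv\|\zeta_0\|$. Since $R$ is arbitrary, the system is not ISS. $\square$

## 7. Conclusion and perspectives

For a UGS LKF, finiteness of $B_h$ is the only condition that inputs add to the input-free requirement on the dissipation rate. The theorem of [13] therefore extends to every linear rate with a left invertible kernel, and to no other linear rate. It does not extend to the $L^p$ norms of the history with $p<\infty$.

Two questions remain open. For non-homogeneous rates, Theorem 2.4 reduces admissibility to 0-admissibility, for which we give only the sufficient condition $B_h(0)=0$. In addition, the vector fields of Theorem 2.5 contain distributed delays and may grow quickly. Theorem 6.1 shows that more rates can work for restricted classes of systems, and it would be of interest to describe them for systems with finitely many discrete delays.

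## References

[1] L. Brivadis, A. Chaillet, A. Mironchenko, and F. Wirth. Counterexamples in Lyapunov-Krasovskii and input-to-state stability theory. Unpublished report, 2026. Cited as described in [13].

[2] T. A. Burton and L. Hatvani. Stability theorems for nonautonomous functional differential equations by Liapunov functionals. *Tohoku Math. J.*, 41:65–104, 1989.

[3] A. Chaillet, G. Göksu, and P. Pepe. Lyapunov-Krasovskii characterizations of integral input-to-state stability of delay systems with nonstrict dissipation rates. *IEEE Trans. Automat. Control*, 67(7):3259–3272, 2022.

[4] A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang. The ISS framework for time-delay systems: a survey. *Math. Control Signals Systems*, 35(2):237–306, 2023.

[5] A. Chaillet, I. Karafyllis, P. Pepe, and Y. Wang. Growth conditions for global exponential stability and exp-ISS of time-delay systems under point-wise dissipation. *Systems Control Lett.*, 178:105570, 2023.

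[6] A. Chaillet, P. Pepe, P. Mason, and Y. Chitour. Is a point-wise dissipation rate enough to show ISS for time-delay systems? *IFAC-PapersOnLine*, 50(1):14356–14361, 2017.

[7] V. De Iuliis and P. Pepe. A candidate counterexample to a conjecture on ISS for time-delay systems. arXiv:2609.22491, 2026.

[8] J. K. Hale and S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

[9] H. G. Kankanamalage, Y. Lin, and Y. Wang. On Lyapunov-Krasovskii characterizations of input-to-output stability. *IFAC-PapersOnLine*, 50(1):14362–14367, 2017.

[10] I. Karafyllis, P. Pepe, and Z.-P. Jiang. Input-to-output stability for systems described by retarded functional differential equations. *Eur. J. Control*, 14(6):539–555, 2008.

[11] N. N. Krasovskii. *Stability of Motion*. Stanford University Press, 1963.

[12] E. Loko, A. Chaillet, Y. Wang, I. Karafyllis, and P. Pepe. Growth conditions to ensure input-to-state stability of time-delay systems under point-wise dissipation. In *Proc. 63rd IEEE Conference on Decision and Control*, pages 7902–7907, 2024.

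[13] A. Mironchenko, F. Wirth, A. Chaillet, and L. Brivadis. A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation. arXiv:2603.15346, revised version, 2026.

[14] P. Pepe and Z.-P. Jiang. A Lyapunov-Krasovskii methodology for ISS and iISS of time-delay systems. *Systems Control Lett.*, 55(12):1006–1014, 2006.

[15] W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.

[16] E. D. Sontag. Smooth stabilization implies coprime factorization. *IEEE Trans. Automat. Control*, 34(4):435–443, 1989.

[17] N. Wiener and H. R. Pitt. On absolutely convergent Fourier-Stieltjes transforms. *Duke Math. J.*, 4(2):420–436, 1938.
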